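# Koopman Spectrum Costs with Jordan Blocks and Square-Root Online Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A perturbation of size $\varepsilon$ can move the eigenvalue of a Jordan block of size $m$ by $\varepsilon^{1/m}$. Accordingly, the known regret bound for Koopman Spectrum Nonlinear Regulators with the spectral radius cost is $\tilde O(T^{1-1/(2m)})$, although it assumes well-conditioned Jordan bases. We show that this loss is avoidable. If *both* $A$ and $B$ have Jordan blocks of size at most $m$, and Jordan bases with condition numbers $\chi_A$ and $\chi_B$, then their spectra are within $(2m-1)\chi_A\chi_B\|A-B\|$ of each other. The inequality is global, needs no eigenvalue separation, and has the optimal order in $m$ and in $\chi_A\chi_B$. It yields a learning algorithm with regret $\tilde O(\chi^2\sqrt T)$ for blocks of any size, without knowledge of $\chi$, and we prove a matching lower bound. The original optimistic algorithm cannot attain this rate: its worst-case regret on well-conditioned systems of dimension $d$ is $\tilde\Theta(T^{1-1/d})$.

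## 1 Introduction

The Koopman Spectrum Nonlinear Regulator (KSNR) of Ohnishi et al. (2024) selects a dynamical system by minimizing a cumulative cost plus a cost on its Koopman operator. Its main examples, such as the spectral radius, depend only on the eigenvalues. When the dynamics is unknown, this cost is never observed and must be inferred from an estimated operator. The difficulty of learning is therefore tied to the sensitivity of eigenvalues.

For the spectral radius, Ohnishi et al. (2024, Section 4.2) assume that the Jordan condition number of the Koopman operator is bounded over the parameter set. Their algorithm, KS-LC³, then has regret $\tilde O(T^{1-1/(2m)})$, where $m$ is the largest block size. A single critically damped mode changes the guarantee from $\sqrt T$ to $T^{3/4}$. Since the exponent $1/m$ in eigenvalue perturbation theory is sharp, the loss appears intrinsic.

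However, the usual perturbation that splits a Jordan block produces nearly parallel eigenvectors, and the assumption excludes such systems. This suggests a question: *can two nearby matrices have distant spectra if both have well-conditioned Jordan bases?* We show that they cannot, and we determine the consequences for learning.

**Our contributions.** First, we prove a Lipschitz bound for the eigenvalues of two arbitrary matrices in terms of their two Jordan bases (Theorem 3.2), and show that both factors in its constant are needed (Proposition 3.3). Second, we add the condition number of the candidate model as a penalty in KS-LC³ and obtain $\tilde O(\sqrt T)$ regret for every Lipschitz eigenvalue cost (Theorem 4.2). For convex costs, a capped penalty keeps this rate and is also optimal when the conditioning assumption fails (Theorem 4.3). Lastly, we show that the quadratic dependence on the condition number is necessary for every learner, and we find the worst-case regret exponent of KS-LC³ itself (Theorems 4.4 and 4.5).

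> **Key Takeaways.** In well-conditioned systems, Jordan blocks do not change the optimal exponent of $T$. They square the condition number: the regret is $\tilde O(\chi\sqrt T)$ for diagonalizable systems and $\tilde\Theta(\chi^2\sqrt T)$ in general. Plain optimism misses this rate because its confidence ball contains ill-conditioned models with misleadingly favorable spectra.

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms, $\dagger$ for the adjoint, $\rho$ for the spectral radius, and $[A,B]=AB-BA$. Also, $\operatorname{cond}(P)=\|P\|\|P^{-1}\|$. The standard basis vectors are $e_k$, and $N_m$ is the nilpotent Jordan block of size $m$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$ and fixed problem parameters, including the dimension, but not condition numbers.

## 2 Related work

For a diagonalizable matrix, Bauer and Fike (1960) bound eigenvalue perturbations linearly. Hoffman and Wielandt (1953) match the spectra of two normal matrices, and there are extensions to two diagonalizable matrices (Bhatia et al., 1997). For defective matrices, the global bounds of Song (2002), Li and Chen (2006) and Xu (2017) use the Jordan form of one matrix and have exponent $1/m$. That exponent is generic (Moro et al., 1997). Alam (2025) gives a recent survey.

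The closest precedents for our inequality concern perturbations that preserve structure. Kahan (1972) showed that a multiple eigenvalue has finite sensitivity when its algebraic multiplicity is preserved. Zeng (2016) proved the same when its geometric multiplicity and smallest block size are preserved. These results are local and concern one eigenvalue. Ours allows different Jordan structures and arbitrary collisions of eigenvalues; to our knowledge, no such linear bound was known. The proof combines the overlap weights of Hoffman and Wielandt with the standard fact that a nilpotent matrix $N$ can be written as $[D,N]$.

Our learning model and confidence balls are those of Ohnishi et al. (2024), which build on Kakade et al. (2020) and Abbasi-Yadkori et al. (2011). Optimism is known to be suboptimal in other structured problems (Lattimore and Szepesvári, 2017; Jun and Zhang, 2020). Here the failure comes from eigenvalue sensitivity and changes the worst-case exponent.

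Section 3 presents the perturbation results and Section 4 the learning results. All proofs are in the appendices.

## 3 Eigenvalue costs with Jordan blocks

### 3.1 Condition numbers and costs

Let $m(A)$ be the size of the largest Jordan block of $A\in\mathbb C^{d\times d}$. The Jordan condition number $\kappa(A)$ is the infimum of $\operatorname{cond}(P)$ over all $P$ such that $P^{-1}AP$ is in Jordan form. We also allow the basis vectors to be rescaled.

**Definition 3.1 (Scaled Jordan condition number).** A *scaled Jordan matrix* is block diagonal with blocks $\lambda I+N$, where the nonzero entries of $N$ are exactly those on its first superdiagonal. Define
$$\chi(A):=\inf\{\operatorname{cond}(P):P^{-1}AP\text{ is a scaled Jordan matrix}\},\qquad \nu(A):=m(A)\chi(A).$$

We have $1\le\chi(A)\le\kappa(A)$, and $\chi(A)=\kappa(A)$ if $A$ is diagonalizable. Hence every upper bound below also holds with $\kappa$ in place of $\chi$. Unlike $\kappa$, the number $\chi$ is invariant under multiplication of $A$ by a nonzero scalar.

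Let $A$ and $B$ have eigenvalues $\lambda_k$ and $\mu_k$, listed with multiplicity. Let $\operatorname{haus}(A,B)$ be the Hausdorff distance between their spectra, and put
$$\operatorname{match}(A,B):=\min_\pi\frac1d\sum_{k=1}^d|\lambda_k-\mu_{\pi(k)}|,\qquad \operatorname{dist}:=\max\{\operatorname{haus},\operatorname{match}\},$$
where $\pi$ ranges over permutations.

An *eigenvalue cost with constant $L$* is a map $\Lambda(A)=f(\lambda_1,\dots,\lambda_d)\ge0$, with $f$ symmetric, such that
$$|\Lambda(A)-\Lambda(B)|\le L\operatorname{dist}(A,B).$$
We call it *convex* if $f$ is convex on $\mathbb C^d$.

**Example 3.1 (Examples of $\Lambda$).** The costs $\rho(A)$ and $\max\{1,\rho(A)\}$ are convex with $L=1$. The cost $\sum_k|\lambda_k|$ is convex with $L=d$. The pole assignment cost $\min_\pi\sum_k|\lambda_k-\zeta_{\pi(k)}|$, for target poles $\zeta_k$, has $L=d$.

### 3.2 A Lipschitz bound for two Jordan forms

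**Theorem 3.2.** *For all $A,B\in\mathbb C^{d\times d}$,*
$$\operatorname{dist}(A,B)\le\big(m(A)+m(B)-1\big)\,\chi(A)\,\chi(B)\,\|A-B\|.$$
*In particular, $|\Lambda(A)-\Lambda(B)|\le L\,\nu(A)\nu(B)\|A-B\|$ for every eigenvalue cost.*

The constant involves neither the dimension nor the norms of the matrices. Thus any perturbation that moves the spectrum at a fractional rate must also make the Jordan basis ill-conditioned.

The product of the two condition numbers may look wasteful, because Bauer–Fike needs only one. For defective matrices it is necessary, and so is the linear factor in the block size.

**Proposition 3.3 (Sharpness).**

*(a) For all $a,b\ge1$ there are real $4\times4$ matrices $A,B$, of norm at most $3ab^2$, with*
$$\chi(A)\le a,\quad \chi(B)\le3b,\quad \rho(A)=1,\quad \rho(B)=0,\quad \|A-B\|_{\rm HS}\le\frac{\sqrt3}{ab}.$$

*(b) For every positive multiple $m$ of $4$ there are $A,B\in\mathbb C^{(m+1)\times(m+1)}$ with*
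$$\kappa(A)=\kappa(B)=1,\quad m(A)=m(B)=m,\quad \operatorname{haus}(A,B)=1,\quad \|A-B\|\le\frac{8\pi}m.$$

An optimistic learner is misled only by models that *underestimate* the cost. When just the true matrix is well conditioned, the following one-sided bound applies.

**Proposition 3.4.** *Let $d\ge2$ and $\|A\|,\|B\|\le R$. There is $C=C(d,L,R)$ such that:*

*(a) $|\Lambda(A)-\Lambda(B)|\le C\|A-B\|^{1/d}$ for every eigenvalue cost;*

*(b) $\Lambda(A)-\Lambda(B)\le C\big(\chi(A)^2\|A-B\|\big)^{2/d}$ for every convex eigenvalue cost.*

Part (a) is classical. The exponent in (b) is attained by the matrices in Appendix E.2.

## 4 Theoretical algorithm and its complexity

### 4.1 Models and algorithms

The learner selects a parameter $\Theta^t\in\Pi$ in each episode $t=1,\dots,T$. Throughout, $\Lambda$ is an eigenvalue cost with constant $L>0$.

**Assumption 1 (Dynamics).** Under parameter $\Theta$, the observed features $z_h\in\mathbb R^d$ satisfy
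$$z_{h+1}=\mathscr K(\Theta)z_h+\sigma\xi_h,\qquad \mathscr K(\Theta)=\Psi(\Theta)^\dagger M^\star,$$
with independent $\xi_h\sim\mathcal N(0,I)$. Here $\Psi(\Theta)$ and $M^\star$ are linear maps from $\mathbb R^d$ to a separable real Hilbert space $\mathcal H'$. The map $\Psi$ is known, and $M^\star$ lies in a known set $\mathrm{Ball}^0$. A *candidate* is a matrix $\Psi(\Theta)^\dagger M$ with $\Theta\in\Pi$ and $M\in\mathrm{Ball}^0$. Every candidate has cost at most $\Lambda_{\max}$.

**Assumption 2 (Episodes).** Before each episode, an adversary announces initial features $z^t_{0,n}$, positive horizons of total length at most $H$, and a nonnegative single-step cost of the features. The initial features satisfy $\sum_n z^t_{0,n}(z^t_{0,n})^\top\succeq c_0I$, with $c_0>0$. Under every $\Theta$, the total single-step cost $Y_t$ of the episode has conditional second moment at most $\bar V$.

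**Remark 4.1 (On the assumptions).** These follow from the assumptions of Ohnishi et al. (2024), with $\bar V=HV_{\max}$ in their notation. We do not use their Hölder condition on $\Lambda$.

**Algorithm evaluation.** Let $J_t(\Theta;M)$ be the expectation of $Y_t$ under the matrix $\Psi(\Theta)^\dagger M$. The regret is
$$\mathrm{Regret}_T:=\sum_{t=1}^T\Big(\Lambda(\mathscr K(\Theta^t))+Y_t-\inf_{\Theta\in\Pi}\big\{\Lambda(\mathscr K(\Theta))+J_t(\Theta;M^\star)\big\}\Big).$$

For $\eta>0$ and $\tau\in[0,\infty]$, define the penalty
$$\operatorname{pen}(B):=\min\{\eta\,\nu(B)^2,\ \tau\}.$$

> **Algorithm 1: KS-LC³ with a conditioning penalty**
>
> For $t=1,\dots,T$:
> 1. Receive the initial features, the horizons and the single-step cost.
> 2. Choose $\Theta^t\in\Pi$ and $\hat M_t\in\mathrm{Ball}^t$ to minimize, within $1/T$,
> $$\Lambda(\Psi(\Theta)^\dagger M)+J_t(\Theta;M)+\operatorname{pen}(\Psi(\Theta)^\dagger M).$$
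> 3. Run $\Theta^t$ and update the confidence ball.

The least-squares confidence ball $\mathrm{Ball}^t$ is defined in Appendix D. If it is empty, the choice is arbitrary. Step 2 is performed by an oracle, assumed measurable. Setting $\tau=0$ gives KS-LC³.

Appendix D also defines an information gain bound $\Gamma_T\ge1$. It is $O(\log^2T)$ when $\mathcal H'$ is finite-dimensional and $\Psi$ and the initial features are bounded. Our $\tilde O$ statements refer to this case.

### 4.2 Information theoretic regret bounds

Put
$$\chi_\star:=\sup_\Theta\chi(\mathscr K(\Theta)),\qquad \nu_\star:=\sup_\Theta\nu(\mathscr K(\Theta))\le d\chi_\star,$$
$$\eta:=L\sigma\sqrt{\frac{\Gamma_T}{c_0T}},\qquad \mathcal R_T:=25\sqrt{\bar V\Gamma_TT}+4\Lambda_{\max}\Gamma_T+1.$$

**Theorem 4.2.** *Under Assumptions 1 and 2, Algorithm 1 with $\tau=\infty$ satisfies*
$$\mathbb E[\mathrm{Regret}_T]\le41L\sigma\,\nu_\star^2\sqrt{\Gamma_TT/c_0}+\mathcal R_T.$$

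The algorithm knows neither $\nu_\star$ nor the Jordan structure. The block size has moved from the exponent to the constant.

**Example 4.1 (Critically damped modes).** Suppose that, in uniformly well-conditioned coordinates, $\mathscr K(\Theta)$ is a direct sum of blocks
$$\begin{pmatrix}\lambda_i(\Theta)&w_i(\Theta)\\0&\lambda_i(\Theta)\end{pmatrix}.$$
The rates $\lambda_i$ may cross and the couplings $w_i$ may vanish. Then $\chi_\star<\infty$, and the regret is $\tilde O(\sqrt T)$. The earlier bound is $\tilde O(T^{3/4})$ and requires the stronger condition $\sup_\Theta\kappa(\mathscr K(\Theta))<\infty$.

Capping the penalty protects the learner when $\chi_\star$ is very large or infinite.

**Theorem 4.3.** *Suppose in addition that $d\ge2$, that $\Lambda$ is convex, and that all candidates have norm at most $R$. Algorithm 1 with $\tau=T^{-1/(2d)}$ satisfies both*
$$\mathbb E[\mathrm{Regret}_T]\le41L\sigma\,\nu_\star^2\sqrt{\Gamma_TT/c_0}+C\chi_\star^4\,\Gamma_T\,T^{\frac12-\frac1{2d}}+\mathcal R_T$$
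*and*
$$\mathbb E[\mathrm{Regret}_T]\le C\,\Gamma_T\,T^{1-\frac1{2d}}+\mathcal R_T,$$
*where $C$ depends only on $d,L,R,\sigma,c_0$.*

### 4.3 Lower bounds and relations to KS-LC³

The lower bounds use *two-parameter instances*. Take $\Lambda=\rho$, $\Pi=\{0,1\}$, $\sigma=1$, and zero single-step cost. The map $M^\star$ stacks two real matrices $K_0,K_1$ of norm at most $2$, which defines $\mathrm{Ball}^0$. The map $\Psi(i)^\dagger$ selects $K_i$. Each episode consists of one transition from each of $e_1,\dots,e_d$. Assumptions 1 and 2 hold with $c_0=1$.

**Theorem 4.4.**

*(a) Let $d\ge4$, $k\ge3$ and $T\ge k^{10}$. Every learner, even one that knows $k$, has expected regret at least $k^2\sqrt T/42$ on some two-parameter instance with $\chi_\star\le k$ and blocks of size at most $4$.*

*(b) Let $d\ge2$. Without a bound on $\chi_\star$, every learner has expected regret at least $T^{1-1/(2d)}/8$ on some two-parameter instance.*

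By Theorem 4.2 and part (a), the minimax regret in that range is $\tilde\Theta(k^2\sqrt T)$. For diagonalizable systems, the bound of Ohnishi et al. (2024) is linear in $k$, so the square is caused by the Jordan blocks. Part (b) uses the textbook splitting of a Jordan block. We include it to show that both exponents of $T$ attained in Theorem 4.3 are optimal.

**Theorem 4.5.** *Under the assumptions of Theorem 4.3, KS-LC³ satisfies*
$$\mathbb E[\mathrm{Regret}_T]\le C\chi_\star^{4/d}\,\Gamma_T\,T^{1-1/d}+\mathcal R_T.$$
*Conversely, let $d\ge3$ and let $T$ be sufficiently large in terms of $d$. There is a two-parameter instance with $\kappa(K_0)=\kappa(K_1)=1$ on which KS-LC³, with the ridge parameter of Ohnishi et al. (2024), has expected regret at least $T^{1-1/d}/(4d)$.*

Thus no improved analysis of KS-LC³ can give Theorem 4.2. Already in dimension three it can suffer regret of order $T^{2/3}$.

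## 5 Discussion and conclusion

Eigenvalues are Lipschitz on the set of matrices with uniformly well-conditioned Jordan bases, even where the Jordan structure changes. For KSNR, this makes the assumption of a bounded Jordan condition number sufficient for square-root regret. The learner must apply the same restriction to its own models, and a penalty does so without prior knowledge of the bound. Theorem 3.2 is independent of the learning model. It also applies to any estimator of a defective operator whose output is constrained to be well conditioned.

## 6 Limitations

First, Algorithm 1 uses an oracle that also optimizes the penalty, and we make no claim of computational efficiency. We retain the exact invariant subspace, Gaussian noise and excited initial states of the original model.

Second, $\chi_\star$ is typically infinite when a continuous family passes through the merger of two simple eigenvalues into a Jordan block. The original assumption also fails there, and of our regret guarantees only the second bound of Theorem 4.3 applies.

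Lastly, the quadratic lower bound is for $\chi$. We have not determined the optimal power of the larger number $\kappa$, or the optimal joint dependence of the regret on $m$ and $d$.

## References

- Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.
- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- R. Alam. A brief overview of spectral perturbation theory. arXiv:2512.06962, 2025.
- F. L. Bauer, C. T. Fike. Norms and exclusion theorems. *Numer. Math.* 2, 1960.
- I. D. Berg. On approximation of normal operators by weighted shifts. *Michigan Math. J.* 21, 1975.
- R. Bhatia, L. Elsner, G. Krause. Bounds for the variation of the roots of a polynomial and the eigenvalues of a matrix. *Linear Algebra Appl.* 142, 1990.
- R. Bhatia, F. Kittaneh, R.-C. Li. Some inequalities for commutators and an application to spectral variation. II. *Linear Multilinear Algebra* 43, 1997.
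- A. J. Hoffman, H. W. Wielandt. The variation of the spectrum of a normal matrix. *Duke Math. J.* 20, 1953.
- K.-S. Jun, C. Zhang. Crush optimism with pessimism: structured bandits beyond asymptotic optimality. arXiv:2006.08754, 2020.
- W. Kahan. Conserving confluence curbs ill-condition. Technical report, UC Berkeley, 1972.
- S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, W. Sun. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.
- T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
- W. Li, J.-X. Chen. The eigenvalue perturbation bound for arbitrary matrices. *J. Comput. Math.* 24, 2006.
- J. Moro, J. V. Burke, M. L. Overton. On the Lidskii–Vishik–Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure. *SIAM J. Matrix Anal. Appl.* 18, 1997.
- M. Ohnishi, I. Ishikawa, K. Lowrey, M. Ikeda, S. Kakade, Y. Kawahara. Koopman spectrum nonlinear regulators and efficient online learning. *TMLR*, 2024. arXiv:2106.15775.
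- Y. Song. A note on the variation of the spectrum of an arbitrary matrix. *Linear Algebra Appl.* 342, 2002.
- J. Whitehouse, Z. S. Wu, A. Ramdas. On the sublinear regret of GP-UCB. arXiv:2307.07539, 2023.
- X. Xu. New upper bounds for the spectral variation of a general matrix. arXiv:1703.02422, 2017.
- Z. Zeng. Sensitivity and computation of a defective eigenvalue. *SIAM J. Matrix Anal. Appl.* 37, 2016. arXiv:2103.03185.

## A Proof of Theorem 3.2

We first compare two single blocks.

**Lemma A.1 (Trace bound for two blocks).** *Let $J=\lambda I+N$ and $J'=\mu I+N'$ be scaled Jordan blocks of sizes $p$ and $q$. For $X\in\mathbb C^{p\times q}$ and $Y\in\mathbb C^{q\times p}$, put $U=JX-XJ'$ and $V=YJ-J'Y$. Then*
$$|\lambda-\mu|\,|\operatorname{tr}(XY)|\le\frac{p+q-1}2\Big(\|U\|_{\rm HS}\|Y\|_{\rm HS}+\|X\|_{\rm HS}\|V\|_{\rm HS}\Big).$$

*Proof.* Let $D$ and $D'$ be diagonal, with entries $D_k=\frac{p+1}2-k$ and $D'_l=\frac{q+1}2-l$. Consecutive entries differ by one, so $[D,J]=N$ and $[D',J']=N'$. Direct expansion gives
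$$[J,XY]=UY-XV,\qquad [J',YX]=YU-VX.$$
By cyclicity of the trace,
$$\operatorname{tr}(NXY)=\operatorname{tr}(D[J,XY])=\operatorname{tr}(DUY)-\operatorname{tr}(DXV),$$
$$\operatorname{tr}(N'YX)=\operatorname{tr}(D'[J',YX])=\operatorname{tr}(D'YU)-\operatorname{tr}(D'VX).$$
Also,
$$\operatorname{tr}(UY)=\operatorname{tr}(XV)=(\lambda-\mu)\operatorname{tr}(XY)+\operatorname{tr}(NXY)-\operatorname{tr}(N'YX).$$
Combining these identities, we obtain
$$(\lambda-\mu)\operatorname{tr}(XY)=\sum_{k,l}\Big[\big(\tfrac12-D_k+D'_l\big)U_{kl}Y_{lk}+\big(\tfrac12+D_k-D'_l\big)X_{kl}V_{lk}\Big].$$
Each coefficient has modulus at most $(p+q-1)/2$. The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Theorem 3.2.* Write $A=PJP^{-1}$ and $B=QJ'Q^{-1}$ with $J,J'$ scaled Jordan matrices. Let the blocks of $J$ have eigenvalues $\lambda_i$ and sizes $p_i$. Let those of $J'$ have eigenvalues $\mu_j$ and sizes $q_j$. Put
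$$n=m(A)+m(B)-1,\qquad \Delta=n\operatorname{cond}(P)\operatorname{cond}(Q)\|A-B\|.$$
Let $X=P^{-1}Q$ and $Y=X^{-1}$, and set
$$U=JX-XJ'=P^{-1}(A-B)Q,\qquad V=YJ-J'Y=Q^{-1}(A-B)P.$$
Partition these matrices according to the blocks of $J$ and $J'$, and define the complex weights $w_{ij}=\operatorname{tr}(X_{ij}Y_{ji})$. Since $XY=YX=I$,
$$\sum_jw_{ij}=p_i,\qquad \sum_iw_{ij}=q_j.\tag{A.1}$$

Fix $i$. Apply Lemma A.1 to each pair $X_{ij},Y_{ji}$, sum over $j$, and use Cauchy–Schwarz. A block row with $p_i$ rows has Hilbert–Schmidt norm at most $\sqrt{p_i}$ times the operator norm of the full matrix. The same holds for a block column with $p_i$ columns. Therefore
$$\sum_j|\lambda_i-\mu_j|\,|w_{ij}|\le\frac n2\,p_i\big(\|U\|\|Y\|+\|X\|\|V\|\big)\le p_i\Delta.\tag{A.2}$$
By (A.1), $\sum_j|w_{ij}|\ge p_i$, so $\min_j|\lambda_i-\mu_j|\le\Delta$. Exchanging $A$ and $B$ gives $\operatorname{haus}(A,B)\le\Delta$.

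Now let $F:\mathbb C\to\mathbb R$ be 1-Lipschitz. By (A.1) and (A.2),
$$\Big|\sum_ip_iF(\lambda_i)-\sum_jq_jF(\mu_j)\Big|=\Big|\sum_{i,j}w_{ij}\big(F(\lambda_i)-F(\mu_j)\big)\Big|\le d\Delta.$$
By Kantorovich–Rubinstein duality and Birkhoff's theorem, the supremum of the left side over $F$ equals $d\operatorname{match}(A,B)$. Hence $\operatorname{match}(A,B)\le\Delta$.

Take the infimum over $P$ and $Q$. The last claim follows from $n\le m(A)m(B)$. ∎

## B Proof of Proposition 3.3

**(a)** Let
$$A=\begin{pmatrix}0&1/a&0&0\\a&0&0&0\\0&0&0&ab^2\\0&0&0&0\end{pmatrix},\qquad B=A+\frac1{ab}\Big(e_1e_3^\top-e_4e_2^\top-\frac1b\,e_4e_3^\top\Big).$$
The bounds on $\|A\|$, $\|B\|$ and $\|A-B\|_{\rm HS}$ are immediate.

The vectors $(e_1\pm ae_2)/\sqrt2,\ e_3,\ e_4$ form a scaled Jordan basis of $A$, with eigenvalues $\pm1,0,0$. Its condition number is $a$.

For $B$, take
$$q_1=b^{-1}e_2-e_3,\qquad q_2=e_1-b^{-1}e_4,\qquad q_3=e_3,\qquad q_4=e_4.$$
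Then
$$Bq_1=0,\qquad Bq_2=ab\,q_1,\qquad Bq_3=(ab)^{-1}q_2,\qquad Bq_4=ab^2q_3.$$
Thus $B$ is nilpotent and these vectors form a scaled Jordan basis. After permuting rows and columns, their matrix is
$$\begin{pmatrix}1&0\\-1/b&1\end{pmatrix}\oplus\begin{pmatrix}1/b&0\\-1&1\end{pmatrix}.$$
Its norm is at most $\sqrt3$, and its inverse has norm at most $\sqrt3\,b$. Hence $\chi(B)\le3b$.

**(b)** We move an eigenvalue by many small exchanges, in the spirit of Berg (1975). Write $m=4n$ and $\omega=e^{2\pi i/m}$. Let $Z=N_m+e_me_1^\top$, so that $N_m=Z(I-e_1e_1^\top)$. The cyclic shift $Z$ has orthonormal eigenvectors $f_k$ with eigenvalues $\omega^k$, each with first entry $m^{-1/2}$.

Define $\tilde Z$ by changing the eigenvalue on $f_{2j-1}$ to $\omega^{2j}$, for $1\le j\le n$. Then $\|Z-\tilde Z\|\le2\pi/m$.

In $\mathbb C^{m+1}$, put $v_0=e_{m+1}$ and $v_j=(f_{2j-1}-f_{2j})/\sqrt2$ for $1\le j\le n$. These vectors are orthonormal and orthogonal to $e_1$. They are eigenvectors of $\tilde Z\oplus1$, with eigenvalues $\omega^{2j}$ for $0\le j\le n$.

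Let $W$ be the unitary map that sends $v_0\mapsto v_1\mapsto\dots\mapsto v_n\mapsto v_0$ and fixes the orthogonal complement of these vectors. Since $\omega^{2n}=-1$, the matrices $W(\tilde Z\oplus1)W^\dagger$ and $\tilde Z\oplus(-1)$ agree on $v_0$ and on that complement. On $v_j$ with $j\ge1$, their eigenvalues are $\omega^{2j-2}$ and $\omega^{2j}$. Their distance is therefore at most $4\pi/m$.

Set $A=W(N_m\oplus1)W^\dagger$ and $B=N_m\oplus(-1)$. Since $We_1=e_1$,
$$A-B=\big[W(Z\oplus1)W^\dagger-Z\oplus(-1)\big](I-e_1e_1^\top).$$
This has norm at most $8\pi/m$. Both matrices have orthonormal Jordan bases, and their spectra are $\{0,1\}$ and $\{0,-1\}$. ∎

## C Proof of Proposition 3.4

Bhatia et al. (1990) proved that the eigenvalues of any two $d\times d$ matrices can be ordered so that
$$\max_k|\lambda_k-\mu_k|\le4(\|A\|+\|B\|)^{1-1/d}\|A-B\|^{1/d}.\tag{C.1}$$
This gives (a).

For (b), choose a scaled Jordan basis $P$ of $A$ with $\operatorname{cond}(P)\le2\chi(A)$. Let $P_i$ be the associated projection onto block $i$, which has eigenvalue $\lambda_i$ and size $p_i$. Put
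$$E=B-A,\qquad E_0=\sum_iP_iEP_i,\qquad x=4\chi(A)^2\|E\|.$$
The matrix $P^{-1}E_0P$ is the block diagonal part of $P^{-1}EP$. Hence $\|E_0\|\le x$ and $|\operatorname{tr}(P_iE)|\le p_ix$. If $x>1$, the claim follows from $\operatorname{dist}(A,B)\le2R$, so assume $x\le1$.

The derivative of the characteristic polynomial at $A$ in direction $E$ is $-\operatorname{tr}(\operatorname{adj}(zI-A)E)$. The adjugate commutes with every $P_i$, so this derivative is the same for $E$ and $E_0$. By Taylor's theorem, the coefficients of the characteristic polynomials of $B$ and $A+E_0$ differ by at most $Cx^2$. These coefficients are bounded in terms of $d$ and $R$. Applying (C.1) to the two companion matrices gives
$$\Lambda(B)\ge\Lambda(A+E_0)-Cx^{2/d}.$$

The matrix $A+E_0$ preserves the range of each $P_i$. Its $p_i$ eigenvalues there have mean $\lambda_i+\operatorname{tr}(P_iE)/p_i$, which is within $x$ of $\lambda_i$. Replacing each group of eigenvalues by its mean is an average over permutations, so it cannot increase the symmetric convex function $f$. Hence
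$$\Lambda(A+E_0)\ge\Lambda(A)-Lx.$$
Since $x\le x^{2/d}$, the claim follows. ∎

## D Regret analysis

### D.1 Definitions and standard estimates

The estimates in this subsection follow the usual least-squares analysis (Abbasi-Yadkori et al., 2011; Kakade et al., 2020). We give the forms that we need.

Equip the space of maps $M:\mathbb R^d\to\mathcal H'$ with the Hilbert–Schmidt inner product. Define the positive finite-rank operator $G_t$ by
$$\langle M,G_tM\rangle=\sum_z\|\Psi(\Theta^t)^\dagger Mz\|^2,$$
where $z$ runs over the starting points of all transitions in episode $t$. Fix a ridge parameter $0<\lambda_0\le\sigma^2/\|M^\star\|^2$; Ohnishi et al. (2024) take equality. Put
$$\Sigma_t=\lambda_0I+\sum_{s<t}G_s,\qquad g_t=\log\det(\Sigma_t/\lambda_0),\qquad \beta_t=20\sigma^2(d+\log t+g_t).$$
Let $\bar M_t$ minimize the squared one-step prediction error over the earlier episodes plus $\lambda_0\|M\|_{\rm HS}^2$. With $\|M\|_{\Sigma}^2=\langle M,\Sigma M\rangle$, define
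$$\mathrm{Ball}^t=\{M\in\mathrm{Ball}^0:\|M-\bar M_t\|_{\Sigma_t}^2\le\beta_t\}.$$

Write $g=g_{T+1}$. Let $\Gamma_T$ be a known upper bound, over all learners, on
$$\mathbb E[(1+g)(d+\log T+g)].$$
If $\dim\mathcal H'=p<\infty$, then $g\le pd\log(1+\sum_t\operatorname{tr}G_t/\lambda_0)$. If also $\Psi$ and the initial features are bounded, then $\mathbb E\operatorname{tr}G_t=O(1)$. Concavity of $x\mapsto\log^2(e+x)$ on $[0,\infty)$ then allows $\Gamma_T=O(\log^2T)$.

Finally, put
$$K_t^{\rm true}=\mathscr K(\Theta^t),\qquad \hat K_t=\Psi(\Theta^t)^\dagger\hat M_t,\qquad S_t=\sum_z\|(\hat K_t-K_t^{\rm true})z\|^2,$$
with the sum again over episode $t$. Assumption 2 gives
$$c_0\|\hat K_t-K_t^{\rm true}\|^2\le S_t.\tag{D.1}$$
Let $\mathcal E_t$ be the event $\|M^\star-\bar M_t\|_{\Sigma_t}^2\le0.4\beta_t$.

**Lemma D.1.** *We have $\Pr(\mathcal E_t^c)\le t^{-2}$. Moreover, for all $a,b\ge0$,*
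$$\mathbb E\sum_t\mathbf 1_{\mathcal E_t}\min\{a,bS_t\}\le(2a+160b\sigma^2)\Gamma_T.$$

*Proof.* We use the self-normalized inequality in a separable Hilbert space (Abbasi-Yadkori, 2012; Whitehouse et al., 2023, Theorem 1). Let $f_k$ be predictable vectors, let $\xi_k$ be conditionally standard Gaussian scalars, and put $F_n=\sum_{k\le n}f_kf_k^\dagger$. With probability at least $1-\delta$, for all $n$,
$$\Big\|(\lambda_0I+F_n)^{-1/2}\sum_{k\le n}f_k\xi_k\Big\|^2\le\log\det(I+F_n/\lambda_0)+2\log(1/\delta).$$
Treat coordinate $i$ of a transition from $z$ as a scalar observation with $f=\Psi(\Theta)e_iz^\top$. Then
$$\bar M_t-M^\star=\Sigma_t^{-1}\Big(\sigma\sum_kf_k\xi_k-\lambda_0M^\star\Big).$$
Since $\lambda_0\|M^\star\|_{\rm HS}^2\le\sigma^2d$, taking $\delta=t^{-2}$ gives
$$\|M^\star-\bar M_t\|_{\Sigma_t}^2\le2\sigma^2(d+g_t+4\log t)\le0.4\beta_t.$$

Next let $u_t=\|\Sigma_t^{-1/2}G_t\Sigma_t^{-1/2}\|$. We have $\log(1+u_t)\le g_{t+1}-g_t$, so $\sum_t\min\{1,u_t\}\le2g$. On $\mathcal E_t$, both $M^\star$ and $\hat M_t$ lie in $\mathrm{Ball}^t$, so $S_t\le4\beta_Tu_t$. The sum in the lemma is therefore at most $2g(a+4b\beta_T)$. Take expectations. ∎

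Let $\mathbb E_t$ denote expectation conditional on everything up to the choice of $(\Theta^t,\hat M_t)$.

**Lemma D.2.**
$$J_t(\Theta^t;M^\star)-J_t(\Theta^t;\hat M_t)\le\big(3\bar V\,\mathbb E_t\min\{1,S_t/\sigma^2\}\big)^{1/2}.$$

*Proof.* Order the transitions of the episode, with starting points $z_k$ and noise vectors $\xi_k$. Put
$$b_k=(\hat K_t-K_t^{\rm true})z_k/\sigma,\qquad W=\sum_kb_k^\top\xi_k,\qquad s=\sum_k\|b_k\|^2=S_t/\sigma^2.$$
The likelihood ratio of the candidate dynamics to the true dynamics is $\ell=e^{W-s/2}$. As $Y_t\ge0$, the difference in the lemma is at most
$$\mathbb E_t[Y_t(1-\ell)_+]\le\big(\bar V\,\mathbb E_t(1-\ell)_+^2\big)^{1/2}.$$
Let $W'$ keep only those terms of $W$ for which $\sum_{j\le k}\|b_j\|^2\le1$. This condition is predictable, so $\mathbb E_t(W')^2\le\mathbb E_t\min\{1,s\}$.

We have $(1-\ell)_+\le\min\{1,|W|+s/2\}$, and $W=W'$ when $s\le1$. Hence
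$$(1-\ell)_+^2\le2(W')^2+\min\{1,s\},$$
which proves the claim. ∎

### D.2 Proofs of the upper bounds

**Lemma D.3 (Penalized optimism).** *Suppose that $a,b\ge0$ satisfy*
$$\Lambda(A)-\Lambda(B)-\operatorname{pen}(B)\le a+b\|A-B\|^2\tag{D.2}$$
*for every true matrix $A=\mathscr K(\Theta)$ and every candidate $B$. With $\bar p=\sup_\Theta\operatorname{pen}(\mathscr K(\Theta))$,*
$$\mathbb E[\mathrm{Regret}_T]\le(a+\bar p)T+160\,b\,\sigma^2\Gamma_T/c_0+\mathcal R_T.$$

*Proof.* Let $r_t$ be the conditional expected regret in episode $t$. Always $r_t\le\Lambda_{\max}+\sqrt{\bar V}$, so the events $\mathcal E_t^c$ contribute at most $2(\Lambda_{\max}+\sqrt{\bar V})$ in total.

On $\mathcal E_t$, every pair $(\Theta,M^\star)$ is feasible in Step 2. Thus
$$r_t\le\big[\Lambda(K_t^{\rm true})-\Lambda(\hat K_t)-\operatorname{pen}(\hat K_t)\big]+\big[J_t(\Theta^t;M^\star)-J_t(\Theta^t;\hat M_t)\big]+\bar p+1/T.$$
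By (D.1) and (D.2), the first bracket is at most $a+\min\{\Lambda_{\max},bS_t/c_0\}$. By Lemma D.1, its expected sum over the events $\mathcal E_t$ is at most
$$aT+(2\Lambda_{\max}+160b\sigma^2/c_0)\Gamma_T.$$
By Lemma D.2, Cauchy–Schwarz and Lemma D.1, the corresponding sum for the second bracket is at most
$$\sqrt{3\bar V\cdot162\,\Gamma_TT}\le23\sqrt{\bar V\Gamma_TT}.$$
Adding the terms proves the lemma. ∎

*Proof of Theorem 4.2.* Assume $\nu_\star<\infty$, and write $\varepsilon=\|A-B\|$. By Theorem 3.2,
$$\Lambda(A)-\Lambda(B)-\eta\nu(B)^2\le L\nu_\star\nu(B)\varepsilon-\eta\nu(B)^2\le\frac{L^2\nu_\star^2}{4\eta}\,\varepsilon^2.\tag{D.3}$$
Apply Lemma D.3 with $a=0$, $b=L^2\nu_\star^2/(4\eta)$ and $\bar p=\eta\nu_\star^2$. The regret is at most
$$\nu_\star^2\Big(\eta T+\frac{40L^2\sigma^2\Gamma_T}{c_0\eta}\Big)+\mathcal R_T.$$
Substitute the value of $\eta$. ∎

For the remaining bounds, note that $x\le y+x^qy^{1-q}$ whenever $x\ge0$, $y>0$ and $q\ge1$. With $q=d$ and $q=2d$ respectively, Proposition 3.4 gives, for every $y>0$,
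$$\Lambda(A)-\Lambda(B)\le y+C\chi_\star^4\,y^{1-d}\varepsilon^2,\tag{D.4}$$
$$\Lambda(A)-\Lambda(B)\le y+C\,y^{1-2d}\varepsilon^2.\tag{D.5}$$

*Proof of Theorem 4.3.* If $\operatorname{pen}(B)=\eta\nu(B)^2$, use (D.3). If $\operatorname{pen}(B)=\tau$, use (D.4) with $y=\tau$. In both cases (D.2) holds with
$$a=0,\qquad b=\frac{L^2\nu_\star^2}{4\eta}+C\chi_\star^4\tau^{1-d}.$$
Since $\bar p\le\eta\nu_\star^2$ and $\tau^{1-d}=T^{1/2-1/(2d)}$, the first bound follows.

By (D.5), condition (D.2) also holds with $a=\tau$ and $b=C\tau^{1-2d}$. Since $\bar p\le\tau$ and $\tau T=\tau^{1-2d}=T^{1-1/(2d)}$, the second bound follows. ∎

*Proof of the upper bound in Theorem 4.5.* Here the penalty is zero. Apply Lemma D.3 and (D.4) with $a=y=(\chi_\star^4/T)^{1/d}$. ∎

## E Proofs of the lower bounds

### E.1 Proof of Theorem 4.4

We use the standard two-point argument.

**Lemma E.1.** *Let $A,B$ be real matrices of norm at most $2$, with $\rho(A)-\rho(B)=\delta>0$ and $\|A-B\|_{\rm HS}^2\le1/T$. Put $K_0=\frac12(\rho(A)+\rho(B))I$. Every learner has expected regret at least $\delta T/8$ for $K_1=A$ or for $K_1=B$.*

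*Proof.* Playing $i$ reveals $K_i$ plus a standard Gaussian matrix. By the chain rule, the Kullback–Leibler divergence between the two laws of the history is at most $T\|A-B\|_{\rm HS}^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For every $t$, it follows that
$$\Pr\nolimits_A(\Theta^t=1)+\Pr\nolimits_B(\Theta^t=0)\ge\tfrac12.$$
Each of these mistakes costs $\delta/2$, so the two expected regrets sum to at least $\delta T/4$. ∎

For (a), take the matrices of Proposition 3.3(a) with $a=k$ and $b=k/3$. Multiply both by $\delta=k^2/(3\sqrt{3T})$, and pad them with zeros to size $d$. Their values of $\chi$ remain at most $k$. Their distance in Hilbert–Schmidt norm is at most $T^{-1/2}$, and their norms are at most $k^5/(9\sqrt{3T})\le1$. Lemma E.1 gives regret at least
$$\frac{\delta T}8=\frac{k^2\sqrt T}{24\sqrt3}\ge\frac{k^2\sqrt T}{42}.$$

For (b), apply the lemma to $A=N_d+T^{-1/2}e_de_1^\top$ and $B=N_d$. Here $\delta=T^{-1/(2d)}$. ∎

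### E.2 Proof of the lower bound in Theorem 4.5

Put
$$\delta=T^{-1/d},\qquad \theta=1-\frac1d,\qquad r=\Big(1-\frac1{2d}\Big)\delta.$$
The true system is
$$K_0=rI,\qquad K_1=N_{d-1}\oplus(\delta).$$
Both matrices are in Jordan form. Parameter $0$ is optimal, and parameter $1$ incurs regret $\delta/(2d)$ per episode. We exhibit a model that keeps parameter $1$ attractive throughout.

Let
$$B=K_1+\varepsilon\,(e_{d-1}e_d^\top-e_de_1^\top),\qquad \varepsilon^2=\frac{\theta^{d-1}\delta^d}d.$$
Its characteristic polynomial is $z^{d-1}(z-\delta)+\varepsilon^2$. After the substitution $z=\theta\delta y$, this becomes
$$\varepsilon^2\big((d-1)y^d-dy^{d-1}+1\big)=\varepsilon^2(y-1)\Big((d-1)y^{d-1}-\sum_{j=0}^{d-2}y^j\Big).$$
By the triangle inequality, the last factor has no zero with $|y|>1$. Hence
$$\rho(B)=\theta\delta=r-\frac\delta{2d}.$$
Also, $\|B\|\le2$ and $\|B-K_1\|_{\rm HS}^2=2\varepsilon^2\le1/T$.

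Let $M'$ stack $K_0$ and $B$. In this instance, $\lambda_0=1/(1+r^2)\in[\frac12,1]$ and each $G_t$ is an orthogonal projection. Thus $\Sigma_t\preceq TI$ for $t\le T$, and $\|M'-M^\star\|_{\Sigma_t}\le1$. On $\mathcal E_t$, since $\beta_t\ge20$,
$$\|M'-\bar M_t\|_{\Sigma_t}\le\sqrt{0.4\beta_t}+1\le\sqrt{\beta_t}.$$
So $M'\in\mathrm{Ball}^t$. For large $T$, the pair chosen by KS-LC³ therefore satisfies
$$\rho(\hat K_t)\le\rho(B)+\frac1T\le r-\frac\delta{4d}.$$

Every eigenvalue of $\hat K_t$ lies within $\|\hat K_t-rI\|$ of $r$. Consequently, if $\mathcal E_t$ holds and $\Theta^t=0$, then $S_t\ge(\delta/(4d))^2$. Lemma D.1 with $a=b=1$ gives
$$\mathbb E\,\#\{t:\Theta^t=0\}\le2+162\,\Gamma_T\Big(\frac{4d}\delta\Big)^2=O(T^{2/d}\log^2T).$$
As $d\ge3$, this is at most $T/2$ for large $T$. The expected regret is then at least
$$\frac T2\cdot\frac\delta{2d}=\frac{T^{1-1/d}}{4d}.\qquad∎$$
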